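# ON SUBDIFFERENTIALS ON ARCS AND THE HILBERT TRANSFORM

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification*: 52A07, 46B20, 46B09, 42A50.

*Key words and phrases*: globalization property, subgradients, Dini condition, UMD spaces, summation operator.

Let $(X,\|\cdot\|)$ be a real Banach space and let $f$ be a real function on a set $A\subset X$. A functional $\phi\in X^*$ is a *subgradient* of $f$ at $x_0\in A$ if

$$(1)\qquad f(x)-f(x_0)\ge \phi(x-x_0)$$

for all $x\in A$. It is a *local subgradient* if (1) holds for $x\in A$ near $x_0$. Call $f$ *locally convex* if near each point it is a supremum of continuous affine functions. Following Rolewicz [15], we say that $A$ has the *linear globalization property* if every locally convex function with local subgradients everywhere on $A$ has subgradients everywhere on $A$.

In [15, Proposition 8] subgradients of Lipschitz functions are produced from functionals which support $A$ sharply. After a change of sign and scale, the condition used there reads

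$$(2)\qquad a(x-x_0)\ge\|x-x_0\|\quad\text{for }x\in A.$$

A circle is supported only to the second order, which suffices for functions of class $C^2$. We ask what lies between these two cases. *How sharply can an arc of finite length be supported at all its points? How little smoothness can force a function on it to have subgradients?*

By an *arc* we mean a Lipschitz map $\gamma:[0,1]\to X$. It is a *graph* if $x^*(\gamma(s))\equiv s$ for some $x^*\in X^*$; graphs are bi-Lipschitz. A *gauge* is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ which is positive on $(0,1]$. An arc is *$\omega$-supported at $t$* if there is $a_t\in X^*$ such that

$$(3)\qquad a_t(\gamma(s)-\gamma(t))\ge |s-t|\,\omega(|s-t|)$$

for all $s\in[0,1]$. It is *locally $\omega$-supported at $t$* if (3) holds for $s$ near $t$. The space $X$ *admits* $\omega$ if it contains a graph satisfying (3) for all $s,t$, with $\sup_t\|a_t\|<\infty$.

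For example, the plane admits $\omega(r)=r$. The space $L_1$ admits $\omega\equiv1$, which corresponds to (2): take $\gamma(s)=\mathbf 1_{[0,s]}$ and $a_t=\operatorname{sign}(\cdot-t)$. Arcs of the latter kind occur in the theory of flat spaces [6].

We shall show that an infinite dimensional UMD space, for instance a Hilbert space, admits exactly the gauges satisfying the *Dini condition*

$$(4)\qquad \int_0^1\omega(r)\,\frac{dr}{r}<\infty .$$

The main result is a converse. For $1<p<\infty$, *a Banach space $Y\neq\{0\}$ is a UMD space if and only if $\ell_p(Y)$ admits only Dini gauges* (Proposition 9). Moreover, the exact norm of the $Y$-valued Hilbert transform can be read off from the sizes of subgradients on finite subsets of $\ell_p(Y)$ (Corollary 7). At the end we treat super-reflexivity and finite dimensional spaces.

We first explain what (3) means for subgradients. Write $g\in C^{1,\omega}$ if $g$ is differentiable on $[0,1]$ and $|g'(s)-g'(t)|\le M\omega(|s-t|)$ for some $M$.

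**PROPOSITION 1.** *Let $\gamma$ be a graph, $A=\gamma([0,1])$, and let $\omega$ be a gauge. If $\gamma$ is $\omega$-supported at every point, then $A$ has the linear globalization property, and every $f$ with $f\circ\gamma\in C^{1,\omega}$ has a subgradient at every point of $A$.*

*Conversely, let $\omega$ be concave with $\omega(0+)=0$. If every such $f$ has a (local) subgradient at $\gamma(t)$, then $\gamma$ is (locally) $\omega$-supported at $t$.*

**Proof.** A function with local subgradients everywhere is lower semicontinuous, hence bounded below on the compact set $A$. Let $\phi$ be a local subgradient at $\gamma(t)$, valid for $|s-t|<\delta<1$. The left side of (3) is nonnegative, and is at least $\delta\omega(\delta)$ for $|s-t|\ge\delta$. Thus $\phi-Ma_t$ is a subgradient for large $M$.

If $g=f\circ\gamma\in C^{1,\omega}$ with constant $M$, then $g'(t)x^*-Ma_t$ is a subgradient at $\gamma(t)$, by the mean value theorem.

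For the converse take $g(s)=-\int_0^{|s-t|}\omega(r)\,dr$. By concavity, $g\in C^{1,\omega}$ and $-g(s)\ge\frac12|s-t|\,\omega(|s-t|)$. If $\phi$ is a (local) subgradient of $g\circ\gamma^{-1}$ at $\gamma(t)$, put $a_t=-2\phi$. ■

For a step function $u:\mathbb R\to X$ put

$$Hu(t)=\lim_{\varepsilon\to0}\frac1\pi\int_{|r|>\varepsilon}u(t+r)\,\frac{dr}{r}.$$

Up to sign this is the Hilbert transform. For $1<p<\infty$ let $h(p,X)\le\infty$ be its norm on $L_p(\mathbb R;X)$. By theorems of Burkholder [4] and Bourgain [3], $h(p,X)<\infty$ if and only if $X$ is a *UMD space*, that is, $X$-valued martingale differences are unconditional. In that case $X$ is reflexive, and the limit above exists in $L_p(\mathbb R;X)$ for every $u\in L_p(\mathbb R;X)$; see [7, Chapters 4 and 5].

**PROPOSITION 2.** *Let $\gamma$ be an arc in a UMD space $X$ and let $\omega$ be a gauge which does not satisfy (4). Then the set of points at which $\gamma$ is locally $\omega$-supported has measure zero.*

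**Proof.** Extend $\gamma$ to $\mathbb R$ by its values at the endpoints. Since $X$ is reflexive, $\gamma$ is an indefinite integral of $u=\gamma'\in L_2(\mathbb R;X)$. Integration by parts gives

$$\int_{|r|>\varepsilon}\frac{\gamma(t+r)-\gamma(t)}{r^2}\,dr=\int_{|r|>\varepsilon}\frac{u(t+r)}{r}\,dr+\frac{\gamma(t+\varepsilon)+\gamma(t-\varepsilon)-2\gamma(t)}{\varepsilon}.$$

The last term has norm at most $2\operatorname{Lip}\gamma$. The first term on the right converges almost everywhere along some sequence $\varepsilon_k\to0$. Hence for almost every $t\in(0,1)$ the left side is bounded along this sequence.

Suppose that (3) holds at such a $t$ for $|s-t|\le\delta$, where $0<\delta<\min(t,1-t)$. The part of the integral over $|r|>\delta$ does not depend on $k$. Applying $a_t$ to the remaining part, we find that $\int_{\varepsilon_k}^\delta\omega(r)\,dr/r$ is bounded, a contradiction. ■

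Our arcs will be assembled from pieces. For any function $\omega\ge0$ on $[0,1]$ and any normed space $E$, let $V(\omega,E)$ be the infimum of $\operatorname{Lip}\gamma\cdot\sup_t\|a_t\|$ over arcs in $E$ and functionals satisfying (3) for all $s,t$.

Call subspaces $E_0,E_1,\dots$ of $X$ *independent* if there is $C$ such that $\|z_j\|\le C\|\sum_i z_i\|$ for all $j$ and all finite sums with $z_i\in E_i$. We shall use Mazur's construction [10, §1.a]. In an infinite dimensional space, finite dimensional subspaces chosen successively are independent, provided that each $E_j$ lies in a suitable closed subspace of finite codimension determined by its predecessors.

**PROPOSITION 3.** *Let $E_0\ne\{0\},E_1,E_2,\dots$ be independent subspaces of $X$, and suppose that $\sum_{j\ge1}V(\omega_j,E_j)^{1/2}<\infty$. Then $X$ admits every gauge $\omega$ such that $\omega\le\sum_j\omega_j$ on $(0,1]$.*

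**Proof.** Put $\delta_j=V(\omega_j,E_j)^{1/2}+2^{-j}$. After rescaling, there are arcs $\gamma_j$ in $E_j$ and functionals $a_t^j$ satisfying (3) for $\omega_j$, with $\gamma_j(0)=0$, $\operatorname{Lip}\gamma_j\le\delta_j$ and $\|a^j_t\|\le\delta_j$. By independence and the Hahn–Banach theorem, $a^j_t$ extends to a functional on $X$ of norm at most $C\delta_j$ which vanishes on $E_i$ for $i\ne j$.

Take $0\ne z\in E_0$ and put

$$\gamma(s)=sz+\sum_{j\ge1}\gamma_j(s),\qquad a_t=\sum_{j\ge1}a_t^j .$$

Then (3) holds and the $a_t$ are bounded. A functional equal to $1$ at $z$ and to $0$ on $E_1,E_2,\dots$ shows that $\gamma$ is a graph. ■

The simplest pieces are Euclidean circles. For $\gamma(s)=\lambda^{-1}(\cos\lambda s,\sin\lambda s)$, $a_t=-(\cos\lambda t,\sin\lambda t)$ and $r=|s-t|$ we have

$$(5)\qquad a_t(\gamma(s)-\gamma(t))=\frac{1-\cos\lambda r}{\lambda}\ \ge\ \begin{cases}\lambda r^2/3&\text{if }\lambda r\le1,\\ 0&\text{always.}\end{cases}$$

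**PROPOSITION 4.** *An infinite dimensional Banach space admits every gauge satisfying (4).*

**Proof.** Condition (4) means that $\sum_{k\ge0}\omega(2^{-k})<\infty$. Divide the nonnegative integers into consecutive finite blocks $B_1,B_2,\dots$ so that the sums $\sigma_j=\sum_{k\in B_j}\omega(2^{-k})$ satisfy $\sigma_j\le4^{-j}$ for $j\ge2$. Let $\omega_j$ equal $\omega$ on the intervals $(2^{-k-1},2^{-k}]$, $k\in B_j$, and $0$ elsewhere.

If $\lambda=2^k$ and $r\in(2^{-k-1},2^{-k}]$, the expression (5) is at least $r/6$. Multiply this circle and its functionals by $(6\omega(2^{-k}))^{1/2}$, and take the orthogonal sum over $k\in B_j$. This gives $V(\omega_j,\ell_2^{2|B_j|})\le6\sigma_j$.

By Dvoretzky's theorem and Mazur's construction there are independent subspaces $E_0,E_1,\dots$ such that $E_0$ is a line and $E_j$ is $2$-isomorphic to $\ell_2^{2|B_j|}$ for $j\ge1$. Now apply Proposition 3. ■

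Propositions 1, 2 and 4 yield

**COROLLARY 5.** *An infinite dimensional UMD space $X$ admits exactly the gauges satisfying (4). For a concave gauge $\omega$ with $\omega(0+)=0$, condition (4) is also equivalent to the existence of a graph $\gamma$ in $X$ on which every function $f$ with $f\circ\gamma\in C^{1,\omega}$ has a subgradient at every point.*

To see that the UMD property is the true obstruction, we pass to finite sets. There every function has the local subgradient $0$, and the only issue is the size of the global subgradients.

For $n\ge2$ let $G_n(X)$ be the infimum of the numbers $K$ for which there are $x_1,\dots,x_n\in X$ and $a_1,\dots,a_n\in X^*$ with

$$(6)\qquad \|x_{j+1}-x_j\|\le1,\qquad \|a_i\|\le K,\qquad a_i(x_j-x_i)\ge|j-i| .$$

For distinct points $x_j$, such $a_i$ exist exactly when every function with $|f(x_{j+1})-f(x_j)|\le1$ has, at each point, a subgradient of norm at most $K$. Indeed, $-a_i$ is such a subgradient at $x_i$, and for the converse one takes $f(x_j)=-|j-i|$.

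For an $n\times n$ matrix $B=(b_{ij})$ put

$$\|B\|_X=\inf\big\{\max_i\|a_i\|\,\max_j\|u_j\| : b_{ij}=a_i(u_j),\ a_i\in X^*,\ u_j\in X\big\}.$$

Let $\Sigma_n(X)$ be this quantity for $b_{ij}=\operatorname{sign}(j-i)$. Let $S_n(X)$ be this quantity for the matrix with $b_{ij}=1$ if $j\ge i$ and $b_{ij}=0$ otherwise. Both are at least $1$.

The number $S_n(X)$ is the factorization constant of the summation operator. It is at most $1+\log n$ in every infinite dimensional space, and it is bounded in $n$ exactly when $X$ is not super-reflexive; see James [8] and Wenzel [16]. For a Hilbert space it has order $\log n$ by Kwapień and Pełczyński [9], and is asymptotic to $\pi^{-1}\log n$ by [1].

We need finite sections of $H$. Let $p'=p/(p-1)$ and put

$$h_m(p,X)=\sup\Big|\int b(t)(Hu(t))\,dt\Big| .$$

Here $u:\mathbb R\to X$ and $b:\mathbb R\to X^*$ are constant on each of the same $m$ consecutive intervals of equal length, vanish elsewhere, and satisfy $\|u\|_p\le1$, $\|b\|_{p'}\le1$. The position and length of the intervals are immaterial. Step functions on uniform grids are dense in $L_p(\mathbb R;X)$, and those with values in $X^*$ are norming. Hence $h_m(p,X)$ increases to $h(p,X)$.

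Explicitly, $\pi h_m(p,X)$ is the norm on $\ell_p^m(X)$ of the matrix $(\mu_{j-i})$, where

$$\mu_0=0,\qquad \mu_k=\int_{-1}^1\frac{1-|s|}{k+s}\,ds=\frac1k+O(|k|^{-3})\quad(k\ne0).$$

So it differs from the norm of the Hilbert matrix $(1/(j-i))_{i\neq j}$ by at most an absolute constant. Also $c\le h_m(p,X)\le C\log m$ for $m\ge2$ and $X\ne\{0\}$, with absolute constants $c,C>0$. Pisier showed that these norms are $o(\log m)$ exactly in super-reflexive spaces; see [14].

The first inequality below adapts the classical test against the Hilbert matrix [9]. The essential point is the last one, which shows that this test loses nothing asymptotically, whatever $Y$ is. Its proof averages over translations and dilations, a device familiar from Petermichl's representation of $H$ [11].

**PROPOSITION 6.** *Let $Y\ne\{0\}$ be a Banach space, $1<p<\infty$, $X=\ell_p(Y)$ and $h_m=h_m(p,Y)$. For all $m,n\ge2$,*

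$$(7)\qquad \frac{2\log (n!)}{\pi n\,h_{2n}}\ \le\ G_n(X)\ \le\ 1+\Sigma_n(X)\ \le\ 1+\frac{2(1+\log (mn))}{\pi h_m}.$$

**Proof.** Assume (6). Put $u=x_{j+1}-x_j$ on $(j,j+1)$ for $1\le j<n$, and $b=a_i$ on $(i-\frac12,i+\frac12)$ for $1\le i\le n$. Let both vanish elsewhere. They are step functions on $2n$ intervals of length $\frac12$. Interchanging the order of summation shows that $h_{2n}(p,X)=h_{2n}$. Therefore

$$(8)\qquad \pi h_{2n}Kn\ \ge\ \pi\int b(t)(Hu(t))\,dt=\sum_{i=1}^n\sum_{j=1}^{n-1}w_{j-i}\,a_i(x_{j+1}-x_j),$$

where

$$w_k=\int_{-1/2}^{1/2}\log\Big|\frac{k+1-t}{k-t}\Big|\,dt .$$

We have $w_{-k-1}=-w_k$, $w_0=\frac32\log3$ and $w_1\le\log3$. For $k\ge1$ the integrand decreases with $k$. Thus $w_0\ge w_1\ge\dots$, and $w_k\ge\log\frac{k+2}{k+1}$ for $k\ge0$.

Fix $i$. By (6), the sum of the first $l$ of the numbers $a_i(x_{i+k+1}-x_{i+k})$, $k=0,1,\dots$, is at least $l$. By Abel summation, the terms of (8) with $j\ge i$ contribute at least

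$$\sum_{k=0}^{n-i-1}w_k\ge\log(n-i+1).$$

The terms with $j<i$ are $w_k\,a_i(x_{i-k-1}-x_{i-k})$, $0\le k\le i-2$, and in the same way they contribute at least $\log i$. Summing over $i$ gives $\pi h_{2n}Kn\ge2\log(n!)$, which is the first inequality.

Next observe that $\|\cdot\|_X$ is a norm on the $n\times n$ matrices. Indeed, a factorization with product at most $\kappa$ can be scaled so that $\|u_j\|\le\kappa^{1/p}$ and $\|a_i\|\le\kappa^{1/p'}$. The triangle inequality then follows by taking direct sums, since $X\oplus_pX$ is isometric to $X$. The identity matrix has norm $1$, and a matrix $(\alpha_i\beta_j)$ has norm at most $\max|\alpha_i|\max|\beta_j|$.

Factor the matrix $(\operatorname{sign}(j-i)+\delta_{ij})$ as $(a_i(u_j))$ with $\|u_j\|\le1$, and put $x_j=\sum_{l<j}u_l$. Then $a_i(x_j-x_i)=|j-i|$. This proves the second inequality.

For the third, take $u:\mathbb R\to Y$ and $b:\mathbb R\to Y^*$ as in the definition of $h_m$, with intervals of length $1$. Put

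$$c_0(s)=\int b(t)(u(t+s))\,dt,\qquad c(s)=\frac{c_0(s)-c_0(-s)}2 .$$

For real $\lambda$ and $\delta>0$ consider

$$u_j=\big(\delta^{1/p}u(k\delta+\lambda j)\big)_{k\in\mathbb Z}\in X,\qquad a_i=\big(\delta^{1/p'}b(k\delta+\lambda i)\big)_{k\in\mathbb Z}\in X^* .$$

As $\delta\to0$, convergence of Riemann sums gives $\|u_j\|\to\|u\|_p$, $\|a_i\|\to\|b\|_{p'}$ and $a_i(u_j)\to c_0(\lambda(j-i))$. A norm on a finite dimensional space is continuous. Using both $\lambda$ and $-\lambda$, we obtain

$$(9)\qquad \big\|\big(c(\lambda(j-i))\big)_{i,j\le n}\big\|_X\le1\quad\text{for every }\lambda.$$

The function $c$ is odd, continuous, bounded by $1$, and zero for $|s|\ge m$. It is affine between consecutive integers, so $c(s)=c(1)s$ for $|s|\le1$. By Fubini's theorem, applied to the truncated integrals,

$$I:=\int_0^\infty c(s)\,\frac{ds}s=\frac\pi2\int b(t)(Hu(t))\,dt .$$

For an integer $k$ with $0<k<n$ we have

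$$\int_{1/n}^m c(\lambda k)\,\frac{d\lambda}\lambda=\int_{k/n}^{mk}c(s)\,\frac{ds}s=I-c(1)\frac kn .$$

Since $c$ is odd, it follows that for all $i,j\le n$,

$$I\operatorname{sign}(j-i)=\int_{1/n}^m c(\lambda(j-i))\,\frac{d\lambda}\lambda+c(1)\Big[\Big(\frac jn-\frac12\Big)-\Big(\frac in-\frac12\Big)\Big].$$

By (9), the first matrix on the right has norm at most $\log(mn)$. The second has norm at most $1$. Hence $|I|\,\Sigma_n(X)\le1+\log(mn)$. The supremum of $|I|$ over $u$ and $b$ is $\pi h_m/2$, and the third inequality follows. ■

**COROLLARY 7.** *Let $Y\neq\{0\}$ be a Banach space, $1<p<\infty$ and $X=\ell_p(Y)$. Each of $G_n(X)$, $\Sigma_n(X)$, $S_n(X)$ is equivalent to $\log n/h_{2n}(p,Y)$, with constants independent of $n\ge2$, $p$ and $Y$. Moreover, with the convention $1/\infty=0$,*

$$(10)\qquad \lim_{n\to\infty}\frac{G_n(X)}{\log n}=\lim_{n\to\infty}\frac{\Sigma_n(X)}{\log n}=2\lim_{n\to\infty}\frac{S_n(X)}{\log n}=\frac{2}{\pi\,h(p,Y)} .$$

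**Proof.** Twice the triangular matrix is the sum of the sign matrix, the identity and the matrix of ones. Thus $|2S_n(X)-\Sigma_n(X)|\le2$. For the first assertion take $m=2n$ in (7), and use $n!\ge n^{n/2}$ and $S_n(X),\Sigma_n(X)\ge1$. For (10), divide (7) by $\log n$, let $n\to\infty$, and then let $m\to\infty$. ■

**EXAMPLE 8.** Let $1<p<\infty$ and $p^*=\max(p,p')$. Pichorides [12] proved that $h(p,\mathbb R)=\cot\frac{\pi}{2p^*}$. Hence

$$G_n(\ell_p)\sim\frac2\pi\tan\Big(\frac{\pi}{2p^*}\Big)\log n,\qquad S_n(\ell_p)\sim\frac1\pi\tan\Big(\frac{\pi}{2p^*}\Big)\log n .$$

We now return to arcs. Suppose that $a_i(u_j)=\operatorname{sign}(j-i)$ in a space $E$, and let $J_i=[\frac{i-1}n,\frac in]$. Let $\gamma$ be a polygonal arc with velocity $u_j$ on $J_j$. For $t\in J_i$,

$$a_i(\gamma(s)-\gamma(t))=\operatorname{dist}(s,J_i)\ge\max\big(0,|s-t|-\tfrac1n\big).$$

Writing $\chi_n$ for the indicator function of $[2/n,1]$, we get

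$$(11)\qquad V(\chi_n,E)\le2\,\Sigma_n(E).$$

**PROPOSITION 9.** *Let $Y\ne\{0\}$ be a Banach space and $1<p<\infty$. The following are equivalent:*

(i) *$Y$ is a UMD space;*

(ii) *every gauge admitted by $\ell_p(Y)$ satisfies (4);*

(iii) *$\inf_{n\ge2}G_n(\ell_p(Y))/\log n>0$.*

*If they fail, then $\ell_p(Y)$ admits a concave gauge with $\omega(0+)=0$ which violates (4).*

**Proof.** Put $X=\ell_p(Y)$. The equivalence of (i) and (iii) follows from (10), since $G_n(X)\ge1$. As $h(p,X)=h(p,Y)$, Proposition 2 shows that (i) implies (ii).

Suppose that (i) fails. By (10) there are $n_j\ge2$ with $\Sigma_{n_j}(X)\le4^{-j}\log n_j$. In particular $\log n_j\ge4^j$. Thus

$$\omega(r)=\sum_{j\ge1}\frac{\min(1,n_jr/2)}{\log n_j}$$

is a continuous concave gauge with $\omega(0)=0$. Its $j$th term contributes $(1+\log(n_j/2))/\log n_j\ge1$ to the integral in (4). Hence this integral diverges.

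Split the $j$th term into its parts on $[2/n_j,1]$ and on $[0,2/n_j)$. By (11), the first part has $V(\cdot,X)\le2\cdot4^{-j}$. For the second, apply (5) with $\lambda=n_j/2$ in a two dimensional subspace, which is $2$-isomorphic to the Euclidean plane. This gives $V(\cdot,X)\le6/\log n_j\le6\cdot4^{-j}$.

The space $X$ is the $\ell_p$-sum of countably many copies of itself, and these copies are independent. By Proposition 3, $X$ admits $\omega$. ■

The same constructions, combined with the theorems of James and Pisier, show when no restriction on the rate of decay of $\omega$ remains.

**PROPOSITION 10.** *A Banach space $X$ admits every gauge with $\omega(0+)=0$ if and only if it is not super-reflexive. If $X$ is super-reflexive, there is $q<\infty$ such that $\int_0^1\omega(r)^q\,dr/r<\infty$ for every admitted gauge.*

**Proof.** Suppose that $X$ is not super-reflexive. Then neither is any closed subspace $Z$ of finite codimension. By [8], for each $n$ there are $u_1,\dots,u_n$ in the unit ball of $Z$ and $z_1^*,\dots,z_n^*$ in the unit ball of $Z^*$ such that $z_i^*(u_j)$ equals $\frac12$ for $i\le j$ and $0$ for $i>j$. Put $z^*_{n+1}=0$ and $a_i=2(z_i^*+z_{i+1}^*-z_1^*)$. Then $a_i(u_j)=\operatorname{sign}(j-i)$. So $Z$ contains a finite dimensional subspace $E$ with $\Sigma_n(E)\le6$.

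Let $\omega(0+)=0$; we may assume that $\omega\le1$. Choose $n_j\ge2$ with $\omega(2/n_j)\le4^{-j}$. Then $\omega\le\sum_{j\ge1}4^{1-j}\chi_{n_j}$. By Mazur's construction, (11) and Proposition 3, $X$ admits $\omega$.

Now suppose that $X$ is super-reflexive. By [13] it has an equivalent norm such that, for some $q\ge2$ and $\kappa>0$,

$$\Big\|\frac{x+y}2\Big\|^q+\kappa\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2 .$$

Let $\gamma$ be an arc, extended to $\mathbb R$ as before. Put $D_r(t)=(\gamma(t+r)-\gamma(t))/r$ and $N(r)=\int\|D_r(t)\|^q\,dt$. The function $N$ is bounded on $(0,2]$. Since $D_{2r}(t-r)$ is the midpoint of $D_r(t-r)$ and $D_r(t)$,

$$\kappa\int\|D_r(t)-D_r(t-r)\|^q\,dt\le N(r)-N(2r).$$

Summing over $r=2^{-k}$, we see that the integrands have a finite sum for almost every $t$. If (3) holds at such a $t\in(0,1)$, then $a_t(D_r(t)-D_r(t-r))\ge2\omega(r)$ for small $r$. Hence $\sum_k\omega(2^{-k})^q<\infty$, which is the stated integral condition. In particular, $X$ does not admit $\omega(r)=(1+|\log r|)^{-1/q}$. ■

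We do not know whether $\ell_p(Y)$ can be replaced by $Y$ in condition (ii) of Proposition 9. The results above show that it can if $Y$ is isomorphic to $\ell_p(Y)$, or if $Y$ is not super-reflexive.

Finally, Proposition 4 fails in finite dimensions, although every power gauge is admitted in a sufficiently high dimension. In the following construction coordinates are reused periodically, as in Assouad's embedding [2]. The resulting errors are controlled by a paraproduct, of the kind used for integration along rough paths [5].

**PROPOSITION 11.** *Every gauge admitted by $\mathbb R^d$ is $O(r^{1/d})$. On the other hand, there is an absolute constant $C$ such that $\mathbb R^d$ admits $r^\theta$ whenever $0<\theta\le\frac12$ and $d\ge C\theta^{-1}\log(1/\theta)$.*

**Proof.** Adding the inequalities (3) at $s$ and at $t$ gives $\|a_s-a_t\|\ge2\omega(|s-t|)/\operatorname{Lip}\gamma$ for $s\neq t$. The functionals $a_0,a_r,a_{2r},\dots$ number at least $1/r$ and lie in a fixed ball. Comparison of volumes proves the first assertion.

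For the second, let $L=\lceil2\theta^{-1}\log_2(300/\theta)\rceil$, so that $\eta:=2^{-L\theta/2}\le\theta/300$. On $\mathbb C^L$, with basis $e_0,\dots,e_{L-1}$, consider the antisymmetric real bilinear form $[v,w]=\operatorname{Im}\sum_l\bar v_lw_l$. For $k\ge0$ put

$$\xi_k(s)=2^{-k\theta/2}\exp(i2^ks)\,e_{k\bmod L},\qquad v(s)=\sum_k\xi_k(s),\qquad z(s)=\sum_{j<k}[\xi_j(s),\xi_k(s)].$$

Both series converge absolutely and uniformly. Define a graph in $\mathbb R\times\mathbb C^L\times\mathbb R=\mathbb R^{2L+2}$ and a bounded family of functionals by

$$\gamma(0)=0,\qquad\gamma'(s)=(1,v(s),z(s)),\qquad a_t(\alpha,w,\beta)=z(t)\alpha+[v(t),w]-\beta .$$

Expanding, we get

$$a_t(\gamma'(s))=\sum_k2^{-k\theta}\sin\big(2^k(s-t)\big)+\sum_{j<k}\big[\xi_j(t)-\xi_j(s),\ \xi_k(t)+\xi_k(s)\big].$$

Only $k=j+L,\ j+2L,\dots$ contribute to the second sum. With $r=|s-t|>0$, its absolute value is therefore at most

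$$\frac{2\eta}{1-\eta}\sum_j2^{-j\theta}\min(2,2^jr)\le4\eta\Big(4+\frac4\theta\Big)r^\theta\le\frac{r^\theta}{12}.$$

Here we split the sum at $2^j=1/r$ and summed two geometric series. Integrating from $t$ to $s$ gives

$$a_t(\gamma(s)-\gamma(t))\ge\sum_k2^{-k\theta}\,\frac{1-\cos(2^kr)}{2^k}-\frac{r^{1+\theta}}{12}.$$

All terms of the series are nonnegative. By (5), the term with $2^{-k-1}<r\le2^{-k}$ is at least $r^{1+\theta}/6$. Thus the functionals $12a_t$ satisfy (3) with $\omega(r)=r^\theta$. ■
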